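# A Short Proof of Asymptotic Normality for the Decorrelated Local Linear Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The decorrelated local linear estimator of Guo and Zhang estimates the derivative of one component of an additive model when the other components are unknown and possibly high-dimensional. Their main theorem states that the standardized estimator is asymptotically normal. We give a short proof from two elementary facts. The covariate is nearly uniform inside the kernel window, and a vector of independent centered entries with bounded variances has a stochastically bounded projection on a fixed plane. No expansion of the decorrelated weights or of their moments is needed. The proof keeps the original range of bandwidths and the original accuracy requirement on the nuisance estimator, and it allows the design density to tend to zero. We also make explicit a consistency condition on the weights that the original proof uses, and show that the theorem is false without it.

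*Keywords:* Additive model; Derivative; Decorrelation; Cross-fitting; Central limit theorem.

# 1 Introduction

Additive models allow the effect of one variable to be nonlinear while adjusting for many others. We observe i.i.d. data from

$$y_i=f_1(X_{i1})+f_2(X_{i2})+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

with $X_{i1}\in\mathbb R$ and $X_{i2}\in\mathbb R^p$. The target is the local effect $\theta=f_1'(x_0)$.

A local linear fit to the residuals $y_i-\hat f_2(X_{i2})$ is biased by the error in $\hat f_2$. Guo and Zhang [5] reduce this bias with weights that are nearly uncorrelated with every function of $X_{i2}$. Their Theorem 2 gives the normal limit of the resulting decorrelated local linear (DLL) estimator. This paper gives a simpler proof of that theorem.

## 1.1 Results and Contributions

The proof in [5] compares the estimated weights with ideal decorrelated weights in the denominator, the variance, the approximation error and the nuisance error. The ideal weights contain a ratio of conditional expectations, so each comparison leads to a moment expansion. Empirical centering adds further terms.

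We take the weights out of these calculations in two ways.

1. **Comparison with the raw covariate.** The estimated weights are close in Euclidean norm to $X_{i1}-x_0$, which is nearly uniform on $[-h,h]$ inside the window. The denominator, the variance and the bias can then be read from the moments $1,0,\frac13,0$ of the uniform law on $[-1,1]$.

2. **One projection bound.** Empirical centering and rescaling by an estimated variance only move a vector within a plane. A bound that is uniform over this plane handles both operations, whatever their dependence on the data. Used once, it reduces the stochastic error to an i.i.d. sum. Used again, it bounds the nuisance error.

The result is Theorem 1, which also gives an asymptotically linear representation. Section 3.4 matches its hypotheses with those of [5].

## 1.2 Literature Review and Comparison

The proof of Theorem 2 in [5] rests on seven lemmas and an auxiliary theorem, proved in its Section 7 and Appendices A and C. We use none of them. The table shows what takes their place.

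| Step in [5] | Present proof |
|---|---|
| Expansion of the ideal weights (Lemma 1) | Not needed |
| Gaussian integral bound and kernel moments, using three derivatives of the conditional density (Lemmas 5–7) | One density ratio |
| Limits of the denominator and variance (Lemma 8) | Cauchy–Schwarz |
| Weighted quadratic remainder (Lemma 9) | $\int_{-1}^1t^3\,dt=0$ |
| Conditional Lindeberg argument with estimated weights (Lemma 2) | Projection bound and an i.i.d. sum |
| Truncated variance calculation and centering terms (Theorem 1) | The same projection bound |

A journal version by Guo, Yuan and Zhang [4] appeared in 2026. Its full text was not available to us, so the comparison and all numbered references concern [5]. We know of no proof outside these two papers. Gregory, Mammen and Wahl [3] and Zhang and Chen [10] prove related limit theorems for different estimators.

Several ingredients are borrowed. The estimator, the division into three errors, and the bound on the nuisance error by a product of two accuracies come from [5]. The weights are a local form of partialling out [7, 9]. Replacing local design moments by kernel moments is classical in local polynomial regression [2]. Conditioning on the other half of the sample is the standard cross-fitting argument [1, 6, 8], and our projection bound combines it with the trace identity of least squares. Our contribution is to show that these two reductions suffice for the whole theorem.

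## 1.3 Paper Organization and Notations

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The theorem is proved in Section 5. Appendix A proves the two lemmas and gives the counterexample.

**Notations.** Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\pi$ for the density of $X_{i1}$ and put $\pi_0=\pi(x_0)$.

# 2 Inference in Additive Models

## 2.1 Decorrelated Local Linear Estimator: A Review

Let $K_h(x)=h^{-1}\mathbf 1(|x-x_0|\le h)$, and let $J=\{i:|X_{i1}-x_0|\le h\}$ index the observations in the window. The ideal weights are

$$D_{i1}=X_{i1}-x_0-e(X_{i2}),\qquad e(X_{i2})=\frac{\mathbf E[(X_{i1}-x_0)K_h(X_{i1})\mid X_{i2}]}{\mathbf E[K_h(X_{i1})\mid X_{i2}]}. \tag{2}$$

Split the indices into halves $\mathcal I_a,\mathcal I_b$ independently of the data, and regard the split as fixed. Let $\gamma$ and $\sigma_2^2$ be the coefficient and residual variance in the linear regression of $X_{i1}$ on $X_{i2}$. The two halves produce estimators $(\hat f_2^a,\hat\gamma^a)$ and $(\hat f_2^b,\hat\gamma^b)$. Write $(\hat f_2^{(i)},\hat\gamma^{(i)})$ for the pair from the half that does not contain $i$. The estimator $\hat\sigma_2$ may use all the data.

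The estimated weights are

$$\tilde D_{i1}=X_{i1}-x_0-\frac{h^2}{3\hat\sigma_2^2}\big(X_{i2}^\top\hat\gamma^{(i)}-x_0\big),\qquad \hat D_{i1}=\tilde D_{i1}-\frac1{|J|}\sum_{j\in J}\tilde D_{j1}.$$

Put $R_i=y_i-\hat f_2^{(i)}(X_{i2})$ and $\hat S_n=n^{-1}\sum_i\hat D_{i1}(X_{i1}-x_0)K_h(X_{i1})$. The estimator and its variance term are

$$\hat\theta=\frac1{n\hat S_n}\sum_{i=1}^n\hat D_{i1}R_iK_h(X_{i1}),\qquad V=\frac{\sigma_1^2}{n^2\hat S_n^2}\sum_{i=1}^n\hat D_{i1}^2K_h^2(X_{i1}), \tag{3}$$

where $\sigma_1^2$ is the variance of $\epsilon_i$. They may be defined arbitrarily if $J$ is empty or $\hat S_n=0$. The proof shows that this has probability tending to zero.

## 2.2 Error Decomposition in the Window

Put $m=2nh\pi_0$ and

$$u_i=\frac{X_{i1}-x_0}{h},\qquad d_i=\frac{D_{i1}}h,\qquad w_i=\frac{\hat D_{i1}}h,\qquad g_i=X_{i2}^\top\hat\gamma^{(i)}-x_0,$$

$$r_i=f_1(X_{i1})-f_1(x_0)-\theta hu_i,\qquad \Delta_i=f_2(X_{i2})-\hat f_2^{(i)}(X_{i2}).$$

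We regard $u,d,w,g,r,\Delta,\epsilon$ and the all-ones vector $\mathbf 1$ as elements of $\mathbb R^J$, with the Euclidean inner product and norm. Let $H$ be the orthogonal projection that subtracts from a vector its average. Then

$$w=H(u-\hat\lambda g),\qquad \hat\lambda=h/(3\hat\sigma_2^2). \tag{4}$$

Since $R_i=f_1(x_0)+\theta hu_i+\epsilon_i+r_i+\Delta_i$ and $\langle w,\mathbf 1\rangle=0$, definition (3) becomes

$$\hat\theta-\theta=\frac{\langle w,\epsilon\rangle+\langle w,r\rangle+\langle w,\Delta\rangle}{h\langle w,u\rangle},\qquad V=\frac{\sigma_1^2\|w\|^2}{h^2\langle w,u\rangle^2}. \tag{5}$$

The three terms in the numerator give the stochastic, approximation and nuisance errors.

# 3 Theory for Additive Models

## 3.1 Conditions and Estimation Accuracy

The following conditions are those of [5]. We have placed the bandwidth bound of its Theorem 2 in (A2), and its condition (24) in (A4).

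**(A1)** Model (1) holds and $f_1''$ is continuous at $x_0$. Given $(X_{i1},X_{i2})$, the error $\epsilon_i$ has mean zero, variance $\sigma_1^2$, and absolute moment of order $2+\tau$ at most $C$, for some $\tau>0$.

**(A2)** We have $nh\pi_0\to\infty$, $nh^5\pi_0\le C$ and $h(|x_0|+h+\|\gamma\|_2\sqrt{\log n})\to0$.

**(A3)** We have $X_{i1}=X_{i2}^\top\gamma+\delta_i$, where $\|\gamma\|_0\le k$, the vector $X_{i2}$ is sub-Gaussian, and $\delta_i\sim N(0,\sigma_2^2)$ is independent of $X_{i2}$.

**(A4)** With probability at least $1-n^{-c}$,

$$\frac1n\sum_{i=1}^n[X_{i2}^\top(\hat\gamma^{(i)}-\gamma)]^2K_h(X_{i1})\le C\sqrt{\frac{k\log p}n},\qquad |\hat\sigma_2-\sigma_2|\le C\Big(\frac1{\sqrt n}+\frac{k\log p}n\Big).$$

With probability tending to one, $\max_i|X_{i2}^\top(\hat\gamma^{(i)}-\gamma)|\le C\sqrt{k\log p\log n/n}$.

As in the proofs of [5], the error moments are conditional on the covariates, and $\sigma_1$, $\sigma_2$ and the sub-Gaussian bound are positive constants. The quantities $p,k,\gamma,f_2$ and the law of $X_{i2}$ may depend on $n$, so $\pi_0$ may tend to zero. We also allow $x_0$ and $f_1$ to depend on $n$. In that case continuity in (A1) means that $f_1''(x_0)=O(1)$ and $\sup_{|x-x_0|\le h}|f_1''(x)-f_1''(x_0)|\to0$.

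Let $\bar\mu_D$ be the average of $D_{i1}$ over $J$. The accuracy of the weights is measured by

$$\mathrm{Err}(\hat D)=\Big\{\frac1n\sum_{i=1}^n(\hat D_{i1}-D_{i1}+\bar\mu_D)^2K_h(X_{i1})\Big\}^{1/2}=\sqrt{h/n}\,\|w-Hd\|. \tag{6}$$

The accuracy $\mathrm{Err}(\hat f_2)$ is a deterministic sequence that bounds both $\|\hat f_2^a-f_2\|_{L_2}$ and $\|\hat f_2^b-f_2\|_{L_2}$ with probability tending to one. These norms are taken under the law of $X_{i2}$.

Finally, the weights must be consistent. Either of two forms of this requirement is enough.

**(C)** Either (a) condition (A4) holds with $k\log p=o(n)$, or (b) $\mathrm{Err}(\hat D)=o_p(h\sqrt{\pi_0})$.

## 3.2 Uniformity in the Window and a Projection Bound

The first lemma contains all the moment calculations for the design.

**Lemma 1.** *Under (A2) and (A3), for $j=0,1,2,3$,*

$$\frac1m\sum_{i\in J}u_i^j\ \longrightarrow\ \frac12\int_{-1}^1t^j\,dt\quad\text{in mean square}. \tag{7}$$

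*If (C) also holds, then*

$$\|w-u\|=o_p(\sqrt m). \tag{8}$$

Call $v\in\mathbb R^J$ *cross-fitted* if each $v_i$ is a function of $X_{i2}$ and of the half of the data that does not contain $i$. Both $g$ and $\Delta$ are cross-fitted.

**Lemma 2.** *Assume (A1) and (A3). Let $v$ be cross-fitted, and let $\xi$ be either $\epsilon$ or $d$. There is a random variable $M=O_p(1)$ such that*

$$|\langle s,\xi\rangle|\le M\|s\|\qquad\text{for all }s\in\operatorname{span}\{\mathbf 1,v\}.$$

The bound holds for all $s$ at once, so the two coefficients of $s$ may depend on the whole sample.

## 3.3 Properties of the Estimator

**Theorem 1.** *Assume (A1)–(A3), (C), and the double estimation accuracy condition*

$$\mathrm{Err}(\hat f_2)=o(\sqrt{\pi_0}),\qquad \frac{\mathrm{Err}(\hat D)}{h^2}\,\frac{\mathrm{Err}(\hat f_2)}{\pi_0}=o_p\Big(\frac1{\sqrt{nh^3\pi_0}}\Big). \tag{9}$$

*Then*

$$\frac{\hat\theta-\theta}{\sqrt V}\xrightarrow{d}N(0,1),\qquad nh^3\pi_0V\xrightarrow{p}\frac32\sigma_1^2, \tag{10}$$

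*and*

$$\hat\theta-\theta=\frac3{2nh^2\pi_0}\sum_{i=1}^n(X_{i1}-x_0)K_h(X_{i1})\epsilon_i+o_p\Big(\frac1{\sqrt{nh^3\pi_0}}\Big). \tag{11}$$

Let $\hat V$ be $V$ with $\sigma_1^2$ replaced by a consistent estimator. By Slutsky's theorem, the interval $\hat\theta\pm z_{\alpha/2}\hat V^{1/2}$ has limiting coverage $1-\alpha$, and the associated test of $\theta=0$ has limiting level $\alpha$.

## 3.4 Relation to the Original Statement

Theorem 2 of [5] asserts the normal limit in (10) under (A1)–(A4), (9), and the further condition

$$\mathrm{Err}(\hat D)/\sqrt V=o_p(\sqrt{\pi_0}). \tag{12}$$

It does not list (C). Its proof, however, uses the normal limit in its Lemma 2 and the limits in its Lemma 8, and both are stated under (C)(b).

Thus form (b) of our theorem covers every case established in [5], without (A4) or (12). Form (a) proves the printed statement whenever the first two bounds in (A4) tend to zero, again without (12). Outside these cases the printed statement can fail, even when $k\log p=O(n)$.

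**Proposition 1.** *There is a sequence of models and initial estimators satisfying (A1)–(A4), (9) and (12), with $k\log p/n\to1$, for which $(\hat\theta-\theta)/\sqrt V$ does not converge to $N(0,1)$.*

# 4 Conclusion and Discussion

Decorrelation matters only for the nuisance error. In the other terms, the DLL estimator behaves like the ordinary local linear estimator with $f_2$ known. That oracle estimator is the case $\hat\lambda=0$, $\Delta=0$ of our proof, so it also satisfies (11). The two estimators therefore differ by $o_p(\sqrt V)$.

The formula for the estimated weights matters little. Under (C)(b), it enters only in the bound on $\langle w-u,\epsilon\rangle$. If $w$ is any centered vector computed from the covariates alone, this term has conditional mean zero and conditional variance $\sigma_1^2\|w-u\|^2$. Theorem 1 under (C)(b) therefore holds for all such weights, including those based on a nonparametric estimate of $e$.

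Checking (9) for a particular model requires rates for $\mathrm{Err}(\hat D)$ and $\mathrm{Err}(\hat f_2)$. That separate task is treated in Sections 3.2 and 5 of [5], and we do not revisit it.

# 5 Analysis of the Three Errors: Proof of Theorem 1

By Lemma 1 and the Cauchy–Schwarz inequality,

$$\|u\|^2,\quad \langle w,u\rangle,\quad \|w\|^2\quad\text{are each equal to}\quad m/3+o_p(m). \tag{13}$$

With (5), this gives the limit of $V$. It remains to study the numerator in (5) on the scale $\sqrt m$.

**Stochastic error.** By (4), $w-u\in\operatorname{span}\{\mathbf 1,g\}$. Lemma 2 and (8) give

$$\langle w,\epsilon\rangle=\langle u,\epsilon\rangle+o_p(\sqrt m).$$

The term $\langle u,\epsilon\rangle$ is the sum of the $n$ i.i.d. centered variables $u_i\epsilon_i\mathbf 1(|u_i|\le1)$. By (A1) and (7), their variances add up to $(1+o(1))\sigma_1^2m/3$. Their absolute moments of order $2+\tau$ add up to at most $C\,\mathbf E|J|=O(m)=o(m^{1+\tau/2})$. Lyapunov's central limit theorem yields

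$$\frac{\langle u,\epsilon\rangle}{\sigma_1\sqrt{m/3}}\xrightarrow{d}N(0,1). \tag{14}$$

**Approximation error.** Taylor's theorem gives $r_i=h^2\{\tfrac12f_1''(x_0)u_i^2+o(1)\}$ uniformly over $i\in J$. By (7) with $j=0$ and $j=3$, we have $\|r\|=O_p(h^2\sqrt m)$ and $\langle u,r\rangle=o_p(h^2m)$. Hence, by (8),

$$|\langle w,r\rangle|\le|\langle u,r\rangle|+\|w-u\|\,\|r\|=o_p(h^2m)=o_p(\sqrt m).$$

The last step uses $h^4m=2nh^5\pi_0=O(1)$.

**Nuisance error.** The conditional density of $X_{i1}$ given $X_{i2}$ is bounded, so $\mathbf P(i\in J\mid X_{i2})\le Ch$. Therefore

$$\mathbf E\Big[\sum_{i\in J\cap\mathcal I_a}\Delta_i^2\ \Big|\ \text{data in }\mathcal I_b\Big]\le Cnh\,\|\hat f_2^b-f_2\|_{L_2}^2.$$

The same holds with the halves exchanged. The conditional Markov inequality then gives $\|\Delta\|=O_p(\sqrt{nh}\,\mathrm{Err}(\hat f_2))$.

Since $H$ is symmetric,

$$\langle w,\Delta\rangle=\langle w-Hd,\Delta\rangle+\langle d,H\Delta\rangle.$$

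Apply Cauchy–Schwarz and (6) to the first term. Apply Lemma 2 to the second, noting that $H\Delta\in\operatorname{span}\{\mathbf 1,\Delta\}$ and $\|H\Delta\|\le\|\Delta\|$. This gives

$$\frac{|\langle w,\Delta\rangle|}{\sqrt m}\le O_p(1)\Big(\sqrt{\frac nh}\,\mathrm{Err}(\hat D)+1\Big)\frac{\mathrm{Err}(\hat f_2)}{\sqrt{\pi_0}},$$

which is $o_p(1)$ by (9).

The numerator in (5) is thus $\langle u,\epsilon\rangle+o_p(\sqrt m)$. Together with (13) and (14), this proves (10) and (11). ∎

# A Proof

## A.1 Proof of Lemma 1

Let $q(\cdot\mid z)$ be the $N(z^\top\gamma,\sigma_2^2)$ density, so that $\pi(x)=\mathbf E\,q(x\mid X_{i2})$.

We first check that $h^2\log n\to0$. By (A2), $h^4=nh^5\pi_0/(nh\pi_0)\to0$. Jensen's inequality and (A3) give

$$\log(1/\pi_0)\le-\mathbf E\log q(x_0\mid X_{i2})\le C(1+x_0^2+\|\gamma\|_2^2)=o(h^{-2}).$$

Since $n\le C/(h^5\pi_0)$, it follows that $\log n=o(h^{-2})$.

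Put $L=h+2\sigma_2\sqrt{\log n}$, so that $hL\to0$, and let $G=\{z:|z^\top\gamma-x_0|\le L\}$. Uniformly over $|t|\le1$ and $z$,

$$\begin{aligned}
\frac{q(x_0+ht\mid z)}{q(x_0\mid z)}&=\exp\Big\{\frac{2ht(z^\top\gamma-x_0)-h^2t^2}{2\sigma_2^2}\Big\}=1+o(1)&&\text{if }z\in G,\\
q(x_0+ht\mid z)&\le Cn^{-2}&&\text{if }z\notin G.
\end{aligned} \tag{15}$$

*Proof of (7).* Averaging (15) over $z$ gives $\pi(x_0+ht)=(1+o(1))\pi_0+O(n^{-2})$. The last term is $o(\pi_0)$ because $n\pi_0\to\infty$. Hence

$$\mathbf E\sum_{i\in J}u_i^j=nh\int_{-1}^1t^j\pi(x_0+ht)\,dt=\frac m2\int_{-1}^1t^j\,dt+o(m).$$

The variance of the sum is at most $\mathbf E|J|=O(m)$, and $m\to\infty$. This proves (7).

*Proof of (8).* By (7), $\|u-Hu\|=|\langle u,\mathbf 1\rangle|/\sqrt{|J|}=o_p(\sqrt m)$. It therefore suffices to bound $\|w-Hu\|$. By the second line of (15), with probability $1-O(h/n)$ we have $X_{i2}\in G$ for every $i\in J$.

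Under (C)(a), this and (A4) give $\max_{i\in J}|g_i|=O_p(\sqrt{\log n})$ and $\hat\lambda=O_p(h)$. By (4),

$$\|w-Hu\|\le\hat\lambda\|g\|=O_p\big(h\sqrt{m\log n}\big)=o_p(\sqrt m).$$

Under (C)(b), identity (6) gives $\|w-Hd\|=o_p(\sqrt m)$. By the first line of (15), uniformly over $z\in G$,

$$\frac{e(z)}h=\frac{\int_{-1}^1t\,q(x_0+ht\mid z)\,dt}{\int_{-1}^1q(x_0+ht\mid z)\,dt}=o(1).$$

Since $u_i-d_i=e(X_{i2})/h$, we get $\|Hd-Hu\|\le\|d-u\|=o_p(\sqrt m)$. The triangle inequality completes the proof. ∎

## A.2 Proof of Lemma 2

Let $\mathcal F_a$ be generated by the data in $\mathcal I_b$ and by the pairs $(X_{i2},\mathbf 1(i\in J))$ for $i\in\mathcal I_a$. Given $\mathcal F_a$, the set $J$ and the entries $v_i$ for $i\in J\cap\mathcal I_a$ are fixed.

The variables $\xi_i$, $i\in J\cap\mathcal I_a$, are conditionally independent, because each observation in $\mathcal I_a$ is conditioned only on a function of itself and on independent data. They have conditional mean zero and variance at most $C$. For $\xi=\epsilon$ this follows from (A1). For $\xi=d$ it follows from $|u_i|\le1$ and (2), which says that $d_i=u_i-\mathbf E[u_i\mid X_{i2},\,i\in J]$.

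Set the entries of $\mathbf 1$ and $v$ outside $\mathcal I_a$ to zero, and let $\Pi_a$ be the orthogonal projection onto the span of the two resulting vectors. It is $\mathcal F_a$-measurable and has rank at most two, so

$$\mathbf E\big[\|\Pi_a\xi\|^2\mid\mathcal F_a\big]=\sum_{i\in J\cap\mathcal I_a}(\Pi_a)_{ii}\operatorname{Var}(\xi_i\mid\mathcal F_a)\le C\operatorname{tr}\Pi_a\le2C.$$

Define $\Pi_b$ in the same way. By Markov's inequality, $M=\|\Pi_a\xi\|+\|\Pi_b\xi\|$ is $O_p(1)$. Every $s\in\operatorname{span}\{\mathbf 1,v\}$ satisfies $s=\Pi_as+\Pi_bs$, and hence

$$|\langle s,\xi\rangle|=|\langle s,\Pi_a\xi+\Pi_b\xi\rangle|\le M\|s\|.\qquad∎$$

## A.3 Proof of Proposition 1

This example plays no part in the proof of Theorem 1.

Take $x_0=0$, $f_1=f_2=0$, $h=n^{-1/2}$, $p=n$ and $k=\lceil n/\log n\rceil$. Let the error and all coordinates of the covariates be independent. The error $\epsilon_i$ is a symmetric sign, the first coordinate $B_i$ of $X_{i2}$ is Bernoulli$(n^{-1/2})$, and the other covariates, including $X_{i1}$, are standard normal. Then (A1)–(A3) hold with $\gamma=0$ and $\sigma_1=\sigma_2=1$. By symmetry, $d=u$.

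On both halves choose $\hat f_2=0$ and $\hat\gamma=(1,0,\dots,0)^\top$, and let $\hat\sigma_2^2=h^2/3$. Then $hw=H(hu-B)$. The count $Z=\sum_{i\in J}B_i$ is binomial with mean tending to $2\pi_0$, so $\mathbf P(Z=1)$ has a positive limit.

We check the remaining hypotheses.

- The three errors in (A4) are at most $Z/\sqrt n$, $1$ and $1$. Since $k\log p\ge n$, Markov's inequality shows that (A4) holds.
- Condition (9) holds with $\mathrm{Err}(\hat f_2)=0$.
- By (6), $\mathrm{Err}(\hat D)^2\le Z/\sqrt n=o_p(1)$. When $|J|\ge2$, the quantity $\langle w,u\rangle$ is a nonzero polynomial in $u$, so it is almost surely nonzero. By (5) and Cauchy–Schwarz, $V\ge(h^2\|u\|^2)^{-1}\ge1$. Thus (12) holds.

On the event $Z=1$ we have $\|B\|=|\langle B,\epsilon\rangle|=1$. On the same event, (7) gives

$$\|hw+B\|\le h|J|^{1/2}+|J|^{-1/2}=o_p(1).$$

Given the covariates, $\langle hw+B,\epsilon\rangle$ has second moment $\|hw+B\|^2$. Therefore

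$$\frac{|\hat\theta-\theta|}{\sqrt V}=\frac{|\langle hw,\epsilon\rangle|}{\|hw\|}=1+o_p(1)$$

on an event whose probability has a positive limit. This rules out convergence to $N(0,1)$. ∎
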